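\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bounded Regret for Finitely Parameterized Multi-Player Bandits:\\
A Trichotomy and an Undecidability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a team of players in a bandit problem whose unknown parameter lies in a known finite set. Each player chooses one coordinate of a joint arm and sees only a private noisy signal. The signals may be correlated and may depend on the joint arm in any way. For a single learner, the regret is bounded or logarithmic according to whether a confusion set is empty. We find the corresponding condition for every team with a unique best joint arm. To each set $S$ of parameters we attach a confusion set that is computable in polynomial time. If it is empty, a deterministic algorithm has bounded regret on $S$ and at most logarithmic regret elsewhere. Otherwise, no uniformly good policy has sublogarithmic regret throughout $S$. Our bounds show that the optimal regret is always bounded, logarithmic or linear, and they say which. We then show that uniqueness cannot be dropped. With ties, it is undecidable whether bounded regret is achievable, already for three players, five parameters, and independent Bernoulli rewards with means $1/4$ and $3/4$.
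\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner pays for information by playing arms that it believes to be suboptimal. Lai and Robbins \cite{lr} showed that this cost, the \textit{regret}, must in general grow like $\log T$. Prior knowledge can make it finite. Suppose that the environment is one of finitely many known models. Agrawal, Teneketzis and Anantharam \cite{ata} identified the only reason for lasting exploration: another model may look the same at the best arm and yet have a different best arm. Panaganti and Kalathil \cite{pk} call the set of such models the \textit{confusion set}. Their FP-UCB algorithm has bounded regret wherever this set is empty, and logarithmic regret elsewhere, without being told which case it is in. They assume a unique best arm, and note that this is only a notational convenience.

In wireless networks and other distributed systems, the arm is chosen jointly by several players who cannot pool their observations \cite{knj,survey}. The decision to stop exploring is then much more delicate. Two players may hold different wrong beliefs that confirm each other. A player may know that a teammate is wrong and have no way of saying so. A player who has nothing left to learn may have to keep exploring, because a teammate learns from its actions. We ask when such a team can achieve bounded regret.

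{\bf Our contribution:} We study finitely parameterized multi-player bandits with an arbitrary structure of noisy private observations. We do not assume that the signals are independent, that the players can influence each other, or that they know who influences whom.

When the best joint arm is unique, we answer the question completely. We define a confusion set $B(S)$ for each set $S$ of parameters. If $B(S)$ is empty, our algorithm has bounded regret on $S$ and $O(\log T)$ regret elsewhere (Theorem \ref{thm:upper}). If it is non-empty, no policy can do this (Theorem \ref{thm:lower}). It follows that the optimal regret of every such team is bounded, logarithmic or linear, and a polynomial-time test tells which (Corollary \ref{cor:tri}). The condition has to be stated for sets, because a team may be able to achieve bounded regret at either of two parameters but not at both.

When ties are allowed, we prove that no computable condition exists. It is undecidable whether a team with three players, five parameters and Bernoulli rewards can achieve bounded regret (Theorem \ref{thm:undec}). The input is a finite table of means, and the environment has no state. Thus the uniqueness assumption, which is harmless for one learner, separates a polynomial-time problem from an undecidable one for teams.

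{\bf Related work:} For one learner, the theory of \cite{ata} was extended to general parameter sets in \cite{gl}. Bounded regret is studied in \cite{bpr,lm,pk,jz}. Work on multi-player bandits has mostly concerned collision models \cite{knj,got,sic,survey}, where players can signal through their actions \cite{sic}. Chang, Jafarnia-Jahromi and Jain \cite{cjj} study general joint arms, and obtain nearly logarithmic regret when each player sees an independent sample of the team reward. Lower bounds for particular models without communication appear in \cite{aon,ls}. Sugaya and Yamamoto \cite{sy} show that the players of a repeated game can commonly learn a finite state under generic private signals. We know of no earlier necessary and sufficient condition for bounded or logarithmic team regret under a general observation structure.

Undecidability is known for distributed synthesis \cite{pr} and for partially observed planning \cite{mhc}. There, the specification or the environment has a state that evolves over time. Hanneke and Yang \cite{hy} show that learnability of certain infinite bandit classes is independent of the axioms of set theory. Our problems are finite and memoryless.

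We borrow several ideas. Our stable configurations are a coalitional form of self-confirming equilibrium \cite{fl}. Players who keep a hypothesis until a test rejects it, and who spread discontent through their actions, appear in \cite{fy,myp}. Lemma \ref{lem:rh} is a reverse hypercontractive inequality of the kind proved in \cite{mos}. Our encoding of a word problem adapts the one used for database dependencies in \cite{mitchell,cv}. The new step is to show that bounded regret forces such dependencies on a policy.

\section{Problem Formulation}

There are $m$ players. Player $i\in[m]$ has a finite set $A_i$ of arms and a finite set $Y_i$ of signals. Let $A=\prod_iA_i$ and $Y=\prod_iY_i$. In round $t$, the players simultaneously choose the coordinates of a joint arm $a(t)\in A$. Given the past and $a(t)$, a signal vector $y(t)\in Y$ is drawn from $P(\cdot\,|\,a(t);\theta^o)$. Player $i$ observes only $y_i(t)$. The true parameter $\theta^o$ is an unknown element of a finite set $\Theta$, and the tables $P(\cdot\,|\,\cdot\,;\theta)$, $\theta\in\Theta$, are known. For $U\subseteq[m]$, we write $P_U$ for the marginal law of $y_U=(y_i)_{i\in U}$, and $P_i$ for $P_{\{i\}}$.

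The team earns $r(y(t))$, where $r:Y\to[0,1]$ is known. In the main example, $y_i$ is the reward of player $i$ and $r$ is the average. Let $\mu_a(\theta)=\sum_y r(y)P(y\,|\,a;\theta)$, and fix a maximizer $a^*(\theta)$ of $\mu_a(\theta)$ for each $\theta$.

The players agree on a \textit{policy} in advance. It specifies $a_i(t)$ as a function of $t$, the signals $y_i(1),\dots,y_i(t-1)$, and a shared random seed that is independent of the environment. Private randomization is a special case. The regret under $\theta$ is
\[
R_T(\theta):=\E_\theta\left[\sum_{t=1}^T\big(\mu_{a^*(\theta)}(\theta)-\mu_{a(t)}(\theta)\big)\right].
\]
A policy is \textit{uniformly good} if $R_T(\theta)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.

\section{An Algorithm for Finitely Parameterized Multi-Player Bandits}

This section defines the confusion set, describes the algorithm, and states the main theorems. Fix a set $S\subseteq\Theta$, possibly empty, on which we want bounded regret.

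If the team plays optimally under $\theta$, the signal of player $i$ has law $q_i(\theta):=P_i(\cdot\,|\,a^*(\theta);\theta)$. We call $\sigma_i(\theta):=(a_i^*(\theta),q_i(\theta))$ the \textit{signature} of $\theta$ for player $i$, and set $\Sigma_i:=\{\sigma_i(\theta):\theta\in S\}$.

A \textit{configuration} is a triple $w=(\lambda,H,b)$ with $\lambda\in\Theta$, $H\subseteq[m]$ and $b\in\prod_{i\in H}A_i$. It describes the environment $\lambda$ with the players in $H$ frozen at the arms $b$. Its kernel is
\[
P^w(\cdot\,|\,a):=P(\cdot\,|\,(b,a_{[m]\setminus H});\lambda),\qquad a\in A.
\]
We say that $w$ is \textit{$S$-stable} if for each $i\in H$ there is a $\theta_i\in S$ such that
\begin{equation}\label{eq:stable}
b_i=a_i^*(\theta_i)\quad\text{and}\quad P_i^w(\cdot\,|\,a)=q_i(\theta_i)\ \text{ for all }a\in A.
\end{equation}
In words, each frozen player acts on its own belief $\theta_i$ and sees what it expects to see, whatever the other players do. Every configuration with $H=\varnothing$ is $S$-stable.

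A set $U\subseteq[m]\setminus H$ is \textit{closed} in $w$ if $P^w_U(\cdot\,|\,a)$ depends on $a$ only through $a_U$. The set $[m]\setminus H$ is closed. If $U$ and $U'$ are closed, then so is $U\cap U'$, because its marginal is unaffected by any coordinate outside $U$ or outside $U'$. Hence each $j\notin H$ lies in a smallest closed set $U_j(w)$. The \textit{view} of player $j$ is the pair
\[
V_j(w):=\big(U_j(w),\,P^w_{U_j(w)}\big).
\]
It records everything that $j$ could learn with the help of the players who are not frozen.

Write $w=(\lambda,H,b)$ and $w'=(\lambda',H',b')$. We define the \textit{confusion set} as $B(S):=B_1(S)\cup B_2(S)$, where
\begin{align*}
B_1(S)&:=\{w:\ w\text{ is $S$-stable and } b\ne a^*_H(\lambda)\},\\
B_2(S)&:=\{(w,w',j):\ w,w'\text{ are $S$-stable},\ j\notin H\cup H',\ V_j(w)=V_j(w'),\ a_j^*(\lambda)\neq a_j^*(\lambda')\}.
\end{align*}
In $B_1(S)$, a frozen player is wrong and cannot be alerted. In $B_2(S)$, a player who is not frozen cannot find out what to play.

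The algorithm needs a way for each player to measure its view. A \textit{probe} is a deterministic policy for a fixed finite number of rounds. Let $Q_j(w)$ be the law of the signal sequence of player $j$ when the probe is run with the kernel $P^w$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:probe}
There is a probe such that, for all configurations $w,w'$ and all $j\notin H\cup H'$, the equality $Q_j(w)=Q_j(w')$ implies $V_j(w)=V_j(w')$.
\end{lemma}

Fix such a probe, of length $\ell\ge1$. For each $i$, consider the two finite families of laws $\{P_i(\cdot\,|\,a;\theta)\}_{a,\theta}$ and $\{Q_i(w)\}_w$. Choose $\epsilon\in(0,1]$ so that distinct laws in the same family are more than $2\epsilon$ apart in the sup norm. An empirical law \textit{matches} a law if their sup distance is at most $\epsilon$. Let $n_k:=\lceil2^{k+1}/\epsilon^2\rceil$.

Algorithm \ref{alg} is called FP-WPS, after its three steps: wake, probe and settle. At any time, player $i$ is either \textit{active} or \textit{settled} on a signature $(b_i,q_i)\in\Sigma_i$. All block lengths are fixed in advance, so the players remain synchronized.

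\begin{algorithm}[t]
\caption{FP-WPS (for player $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE Start active. While settled on $(b_i,q_i)$, play $b_i$ in every round.
\FOR{epoch $k=1,2,\dots$}
\STATE \textbf{Wake.} Make $m$ sweeps. A sweep has one block of $n_k$ rounds for each $c\in A$, in which the player plays $c_i$ if active. If settled, become active at the end of a sweep unless the empirical law of the signals matched $q_i$ in every block of that sweep.
\STATE \textbf{Probe.} Use one block of $n_k\ell$ rounds. If active, follow the probe $n_k$ times, and find an $S$-stable $w'=(\lambda',H',b')$ with $i\notin H'$ such that the empirical law of the $n_k$ signal sequences matches $Q_i(w')$. Then set $b_i\leftarrow a_i^*(\lambda')$, or choose any $b_i$ if there is no such $w'$.
\STATE \textbf{Settle.} Play $b_i$ for one block of $n_k$ rounds. If active, and the empirical law matches some $q$ with $(b_i,q)\in\Sigma_i$, settle on $(b_i,q)$.
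\STATE Play $b_i$ for $\lceil\exp(2^k)\rceil$ further rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $B(S)$ is empty. Under the FP-WPS algorithm, for all $T\geq 1$,
\[
R_T(\theta^o)\le D_1\ \text{ if }\theta^o\in S,\qquad\text{and}\qquad R_T(\theta^o)\le D_2+D_3\log T\ \text{ if }\theta^o\notin S,
\]
where the constants $D_1,D_2,D_3$ depend on the problem but not on $T$.
\end{theorem}

For the converse we make two assumptions. Theorem \ref{thm:upper} needs neither.

\begin{assumption}[Noisy signals]\label{as:noise}
$p_0:=\min_{y,a,\theta}P(y\,|\,a;\theta)>0$.
\end{assumption}

\begin{assumption}[Unique best joint arm]\label{as:unique}
For each $\theta\in\Theta$, $a^*(\theta)$ is the only maximizer of $\mu_a(\theta)$.
\end{assumption}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumptions \ref{as:noise} and \ref{as:unique} hold and that $B(S)$ is non-empty. There are constants $c,C>0$ such that, for every policy and every $T$,
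\[
\max_{\lambda\in\Theta}R_T(\lambda)\ \ge\ c\,T\exp\Big(-C\max_{\theta\in S}R_T(\theta)\Big),
\]
where a maximum over the empty set is $0$. In particular, every uniformly good policy satisfies
$\liminf_{T\to\infty}\max_{\theta\in S}R_T(\theta)/\log T\ge1/C$.
\end{theorem}

Note that $B(S)$ increases with $S$. Taking $S=\Theta$ and $S=\varnothing$ in the two theorems gives the following.

\begin{corollary}[Trichotomy]\label{cor:tri}
Under Assumptions \ref{as:noise} and \ref{as:unique}, the infimum over policies of $\max_\theta R_T(\theta)$ is
\begin{enumerate}
\item bounded, if $B(\Theta)$ is empty;
\item of order $\log T$, if $B(\Theta)$ is non-empty and $B(\varnothing)$ is empty;
\item of order $T$, if $B(\varnothing)$ is non-empty.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with a single learner]
Let $m=1$. Equal views give equal means, so $B_2(S)$ is empty under Assumption \ref{as:unique}. The set $B_1(S)$ is empty exactly when the confusion set of \cite{ata,pk}, defined through signal laws, is empty at each $\theta\in S$. So there is a largest feasible $S$, which is why FP-UCB needs no target set. For two players, the feasible sets can be as complicated as the independent sets of an arbitrary graph (Section \ref{sec:ex}).
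\end{remark}

\begin{remark}[Checking the condition]
After discarding players with only one arm and one signal, we have $2^m\le|A||Y|$. There are at most $|\Theta|2^m|A|$ configurations, and each view is found by inspecting at most $2^m$ sets. So $B(S)$ can be computed in time polynomial in the size of the tables, when these have rational entries.
\end{remark}

Our last theorem shows that Assumption \ref{as:unique} cannot be removed by any computable change to the definition of the confusion set.

\begin{theorem}[Undecidability]\label{thm:undec}
Consider problems with three players, one of whom has a single arm, and with $|\Theta|=5$. Each player observes its own Bernoulli reward, the rewards are independent given the joint arm, all means lie in $\{1/4,3/4\}$, and the team earns the average. There is an absolute constant $D$ such that no algorithm, given the table of means, can distinguish between the following two cases:
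\begin{enumerate}
\item[(a)] some policy has $R_T(\theta)\le D$ for all $T$ and all $\theta\in\Theta$;
\item[(b)] every policy has $R_T(\theta)\to\infty$ for some $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{remark}[Source of the undecidability]
In the problems that we construct, the best mean is $3/4$ under every parameter and every positive gap is at least $1/6$. So a central controller always has bounded regret \cite{bpr}. The difficulty is also specific to bounded regret. For independent signals, the boundary between logarithmic and linear regret remains decidable with ties (Proposition \ref{prop:ties}).
\end{remark}

\section{Analysis of the FP-WPS Algorithm}

This section proves Theorem \ref{thm:upper}. The wake, probe and settle steps of an epoch contain $m|A|+2$ blocks. No player changes status within a block. So, given the past at the start of a block, the $n_k$ samples of each player are i.i.d. In the probe block, a sample is a sequence of $\ell$ signals.

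Let $\G_k$ be the event that, in every block of epoch $k$, the empirical law of each player matches the true conditional law of its samples. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:good}
\Pp(\G_k^c)\le C_0\exp(-2n_k\epsilon^2)\le C_0\exp(-2^{k+2}),\qquad C_0:=2m(m|A|+2)|Y|^\ell.
\end{equation}
By the choice of $\epsilon$, on $\G_k$ an empirical law matches no member of its family other than the true law.

The key fact is that one good epoch corrects all earlier mistakes.

\begin{proposition}\label{prop:epoch}
Suppose that $B(S)$ is empty. On $\G_k$, whatever the states of the players at the start of epoch $k$, we have $b_i=a_i^*(\theta^o)$ for all $i$ after the probe step. If also $\theta^o\in S$, then every player $i$ ends the epoch settled on $\sigma_i(\theta^o)$.
\end{proposition}

\begin{proof}
Let $H$ be the set of settled players after the wake step, and let $w=(\theta^o,H,(b_i)_{i\in H})$. We claim that
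\begin{equation}\label{eq:quiet}
P_i^w(\cdot\,|\,a)=q_i\qquad\text{for all }i\in H,\ a\in A.
\end{equation}
If each of the $m$ sweeps wakes someone, then $H$ is empty. Otherwise, some sweep wakes nobody. On $\G_k$, every settled player $i$ then has true law $q_i$ in every block of that sweep. The later sweeps have the same laws and also wake nobody. Since a sweep runs through all $c\in A$, \eqref{eq:quiet} follows.

Thus $w$ is $S$-stable. Since $B_1(S)$ is empty, $b_i=a_i^*(\theta^o)$ for all $i\in H$.

Now let $j\notin H$. Its samples in the probe step have law $Q_j(w)$. So its search succeeds, and the configuration $w'$ that it finds has $Q_j(w')=Q_j(w)$. Lemma \ref{lem:probe} gives $V_j(w')=V_j(w)$. Since $B_2(S)$ is empty, $b_j=a_j^*(\lambda')=a_j^*(\theta^o)$.

The joint arm in the settle step is therefore $a^*(\theta^o)$. If $\theta^o\in S$, each active player $j$ sees the law $q_j(\theta^o)$ and settles on $\sigma_j(\theta^o)$. For $i\in H$, taking $a=a^*(\theta^o)$ in \eqref{eq:quiet} gives $q_i=q_i(\theta^o)$. So player $i$ is already settled on $\sigma_i(\theta^o)$.
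\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The three steps of epoch $k$ take at most $C_12^k$ rounds, where $C_1:=3(m|A|+\ell+1)/\epsilon^2$. The whole epoch takes at most $L_k:=(C_1+2)\exp(2^k)$ rounds. Each round contributes at most $1$ to the regret.

An epoch $k\ge2$ starts by time $T$ only if $\exp(2^{k-1})\le T$. So the sum of $2^k$ over the epochs that have started is at most $2+4\log T$. By Proposition \ref{prop:epoch}, the rounds after the settle step cost nothing on $\G_k$. Hence, for every $\theta^o$,
\[
R_T(\theta^o)\le C_1(2+4\log T)+\sum_{k\ge1}L_k\,\Pp(\G_k^c),
\]
and the series converges by \eqref{eq:good}.

Now let $\theta^o\in S$ and $k\geq2$. On $\G_{k-1}$, every player $i$ starts epoch $k$ settled on $\sigma_i(\theta^o)$. The team then plays $a^*(\theta^o)$, and each player sees the law that it expects. On $\G_k$ nobody wakes, so the whole epoch costs nothing. Therefore
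\[
R_T(\theta^o)\le L_1+\sum_{k\ge2}L_k\,\Pp(\G_{k-1}^c\cup\G_k^c)\le L_1+2C_0(C_1+2)\sum_{k\ge2}\exp(-2^k)<\infty.\qedhere
\]
\end{proof}

\section{Analysis of the Lower Bound}

This section proves Theorem \ref{thm:lower}. We must show that several players can be misled at once, although their signals are correlated in a way that the remaining players control. The following inequality, proved in the appendix, handles one round. Let $\kappa:=2m/p_0$.

\begin{lemma}\label{lem:rh}
Let $P$ be a law on $Y$ with $\min_yP(y)\ge p_0$. Let $J$ range over a family of disjoint non-empty subsets of $[m]$, and let $f_J\ge0$ be a function of $y_J$. Then
$\E_P\prod_Jf_J^\kappa\ge\prod_J(\E_Pf_J)^\kappa$.
\end{lemma}

Fix $T$ and, for now, a deterministic policy. Each signal sequence $y\in Y^T$ determines the joint arms $a(1),\dots,a(T)$ that the policy prescribes. Define
\[
\Pp_\theta(y):=\prod_{t=1}^TP(y(t)\,|\,a(t);\theta),\qquad \Pp^w(y):=\prod_{t=1}^TP^w(y(t)\,|\,a(t)).
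\]
Let $N_\theta$ be the expected number of rounds with $a(t)\neq a^*(\theta)$ under $\Pp_\theta$, and put
\[
n:=2\sum_{\theta\in S}N_\theta,\qquad \gamma:=2^{-(m+1)\kappa}\,p_0^{\,m(\kappa+1)n}.
\]

\begin{proposition}\label{prop:trap}
Let $w=(\lambda,H,b)$ be $S$-stable. For $i\in H$, let $E_i$ be the event that $a_i(t)\ne b_i$ in at most $n$ rounds. Let $U$ be closed in $w$, possibly empty, and let $F$ be an event determined by the signals of $U$ with $\Pp^w(F)\ge1/2$. Then
\[
\Pp_\lambda\Big(F\cap\bigcap_{i\in H}E_i\Big)\ge\gamma.
\]
\end{proposition}

\begin{proof}
First consider one player $i\in H$, with $\theta_i$ as in \eqref{eq:stable}. The event $E_i$ depends only on the signals of $i$. By Markov's inequality, the sequences $y$ along which $a(t)\neq a^*(\theta_i)$ in at most $n$ rounds have $\Pp_{\theta_i}$-probability at least $1/2$. Each of them lies in $E_i$ and satisfies
\[
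\prod_{t=1}^TP(y(t)\,|\,a^*(\theta_i);\theta_i)\ge p_0^{\,n}\,\Pp_{\theta_i}(y),
\]
because the two products differ in at most $n$ factors. Under the law on the left, the signals of $i$ are i.i.d.\ with law $q_i(\theta_i)$. By \eqref{eq:stable}, the same is true under $\Pp^w$. Hence
\begin{equation}\label{eq:single}
\Pp^w(E_i)\ge p_0^{\,n}/2.
\end{equation}

Next we combine the players. Let $J$ range over the singletons of $H$, together with $U$ if it is non-empty. Set $E_{\{i\}}:=E_i$ for $i\in H$, and $E_U:=F$. Under $\Pp^w$, the conditional law of $y_J(t)$ given the whole past depends only on the past signals of $J$. For the singletons of $H$ this is \eqref{eq:stable}, and for $U$ it holds because $U$ is closed. By backward induction, the martingale
\[
\Phi_J(t):=\Pp^w\big(E_J\,|\,y(1),\dots,y(t)\big)
\]
is therefore a function of $y_J(1),\dots,y_J(t)$. Applying Lemma \ref{lem:rh} conditionally on the past shows that $\prod_J\Phi_J(t)^\kappa$ is a submartingale. Comparing times $T$ and $0$, and using \eqref{eq:single}, we get
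\[
\Pp^w\Big(F\cap\bigcap_{i\in H}E_i\Big)\ge\Pp^w(F)^\kappa\prod_{i\in H}\Pp^w(E_i)^\kappa\ge2^{-(m+1)\kappa}p_0^{\,m\kappa n}.
\]

Finally, on $\bigcap_{i\in H}E_i$ we have $a_H(t)\ne b$ in at most $mn$ rounds. So $\Pp_\lambda(y)\ge p_0^{\,mn}\,\Pp^w(y)$ on this event, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first show that every deterministic policy satisfies
\begin{equation}\label{eq:det}
\sum_{\lambda\in\Theta}N_\lambda\ge\gamma T/4.
\end{equation}
If $n>T/2$, this follows from the definition of $n$. So assume that $n\le T/2$.

Suppose that $w\in B_1(S)$, and choose $i\in H$ with $b_i\neq a_i^*(\lambda)$. On $E_i$, at least $T/2$ rounds are suboptimal under $\lambda$. Proposition \ref{prop:trap}, with $U$ empty and $F$ the sure event, gives $N_\lambda\ge\gamma T/2$.

Suppose instead that $(w,w',j)\in B_2(S)$, and let $U=U_j(w)=U_j(w')$. This set is closed in both configurations and has the same kernel in both. So its signal sequence has the same law under $\Pp^w$ and $\Pp^{w'}$. Let $F$ be the event that player $j$ plays $a_j^*(\lambda)$ in at most $T/2$ rounds. Either $\Pp^w(F)\ge1/2$ or $\Pp^{w'}(F^c)\ge1/2$. On $F$, at least $T/2$ rounds are suboptimal under $\lambda$. On $F^c$, at least $T/2$ rounds are suboptimal under $\lambda'$. Proposition \ref{prop:trap} gives $\max\{N_\lambda,N_{\lambda'}\}\ge\gamma T/2$. This proves \eqref{eq:det}.

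For a randomized policy, Markov's inequality gives a value of the seed at which both $\sum_{\theta\in S}N_\theta$ and $\sum_{\lambda\in\Theta}N_\lambda$ are at most three times their averages over the seed. By Assumption \ref{as:unique}, the average of $N_\theta$ is at most $R_T(\theta)/\Delta$, where $\Delta$ is the smallest positive gap of the problem. Applying \eqref{eq:det} at this seed proves the theorem, with
\[
c=\frac{\Delta\,2^{-(m+1)\kappa}}{12|\Theta|},\qquad C=\frac{6m(\kappa+1)|\Theta|\log(1/p_0)}{\Delta}.\qedhere
\]
\end{proof}

\section{Analysis of Teams with Ties}

This section proves Theorem \ref{thm:undec}. With ties, a player who has stopped exploring may follow any of infinitely many sequences of arms. If that player cannot be alerted, its teammate has to adopt a compatible sequence. Under another parameter the roles are reversed, and a further sequence is needed. We make this process simulate multiplication in a monoid.

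Consider words over two letters $g_1,g_2$, and let $e$ be the empty word. A finite list of relations $l_s=l'_s$ defines a monoid $\M$. Two words are equal in $\M$ if one can be turned into the other by repeatedly replacing one side of a relation by the other side. We use the theorem of Post \cite{post}, in the two-letter form due to Hall \cite{hall}: \textit{no algorithm decides, given the relations and two words $u,v$, whether $u=v$ in $\M$.}

Given the relations and $u,v$, let $Z$ be the finite set of all suffixes of $u$, $v$ and the words $l_s,l'_s$. It includes $e$ and these words themselves. Player 3 has one arm. Players 1 and 2 have the arm set
\[
A_1=A_2=\{a\in\{0,1\}^Z:\ a_{l_s}=a_{l'_s}\text{ for all }s\}.
\]
We write a joint arm as $(a,b)$, where $a$ is the arm of player 1 and $b$ is the arm of player 2. We assume that some arm has $b_u\ne b_v$. The other case is treated in the proof of the theorem.

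Each parameter specifies three sets $\Gamma_1,\Gamma_2,\Gamma_3$ of joint arms. The reward of player $i$ has mean $3/4$ on $\Gamma_i$ and mean $1/4$ elsewhere. The five parameters are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & $\Gamma_1$ & $\Gamma_2$ & $\Gamma_3$\\\hline
$\theta_g$, for $g\in\{g_1,g_2\}$ & all & $b_z=a_{gz}$ whenever $gz\in Z$ & all\\
$\theta_{\rm copy}$ & $a=b$ & all & all\\
$\theta_{\rm key}$ & $a_e=b_e$ & $a_e=b_e$ & $a=b$\\
$\theta_{\rm start}$ & all & $b_u\ne b_v$ & all
\end{tabular}
\end{center}
In each row, $\Gamma_1\cap\Gamma_2\cap\Gamma_3$ is non-empty: it contains the pair of zero vectors, except in the last row, where we use the assumption above. So this intersection is the set of optimal joint arms.

\begin{proposition}\label{prop:nec}
If some policy has bounded regret under all five parameters, then $u\ne v$ in $\M$.
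\end{proposition}

\begin{proof}
For almost every seed, the total expected regret is finite under all five parameters. Fix such a seed. The policy is now deterministic, and under each parameter it almost surely plays optimally in all but finitely many rounds.

For $i=1,2$, let $\pi_i(y_i)$ be the infinite sequence of arms that player $i$ plays when its rewards are $y_i\in\{0,1\}^{\mathbb N}$. Let $\Pp_\theta$ be the law of $(y_1,y_2)$ under $\theta$, and let $\nu$ be the law of an i.i.d.\ Bernoulli$(3/4)$ sequence. Call a sequence of arms $x$ a \textit{habit} of player $i$ if $\nu(\pi_i=x)>0$. Write $x\approx x'$ if two sequences agree in all but finitely many rounds. Each class of $\approx$ is countable.

\textit{Step 1: comparison with independent noise.} Fix $\theta$. Let $E^\theta_n$ be the set of $(y_1,y_2)$ along which the joint arm lies in $\Gamma_1\cap\Gamma_2$ in all rounds $t>n$, and let $E^\theta=\bigcup_nE_n^\theta$. Consider the process whose rewards follow $\theta$ for $n$ rounds and are independent Bernoulli$(3/4)$ afterwards. Its law has the same null sets as $\nu\otimes\nu$. It can be coupled with the true process so that the two agree until the first round $t>n$ in which the joint arm is outside $\Gamma_1\cap\Gamma_2$. So its law agrees with $\Pp_\theta$ on subsets of $E_n^\theta$. Taking the union over $n$, we obtain
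\begin{equation}\label{eq:null}
\Pp_\theta(F)=0\iff(\nu\otimes\nu)(F)=0\qquad\text{for every event }F\subseteq E^\theta.
\end{equation}
Since play is eventually optimal, $\Pp_\theta(E^\theta)=1$. Hence $\Pp_\theta\ll\nu\otimes\nu$ for all five parameters.

\textit{Step 2: player 2 follows a habit.} Consider the set of $(y_1,y_2)$ such that $\pi_1(y_1)\approx\pi_2(y_2)$ and $\pi_2(y_2)$ is not a habit of player 2. For fixed $y_1$, there are countably many possible values of $\pi_2(y_2)$, and each has $\nu$-probability zero. By Fubini's theorem, the set is $(\nu\otimes\nu)$-null. The same holds with the players exchanged.

Under $\theta_{\rm copy}$, we have $\pi_1(y_1)\approx\pi_2(y_2)$ almost surely. By Step 1, both sequences are then almost surely habits. Also, $y_2$ has law exactly $\nu$ under this parameter. We draw two conclusions.
\begin{itemize}
\item[(i)] The sequence $\pi_2(y_2)$ is a habit of player 2 for $\nu$-almost every $y_2$. By Step 1, this holds almost surely under every parameter.
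\item[(ii)] For every habit $x$ of player 2, we have $\nu(\pi_1\approx x)>0$.
\end{itemize}

\textit{Step 3: constraints on the habits.} Let $X$ be the set of habits of player 2, modulo $\approx$. For $x\in X$ and $z\in Z$, let $x_z$ be the sequence of $z$-coordinates of $x$, again modulo $\approx$.

Under $\theta_{\rm start}$, play is eventually optimal. By (i),
\begin{equation}\label{eq:start}
\text{some $x\in X$ has }x_u\neq x_v.
\end{equation}

Let $x\in X$ and let $g$ be a letter. Under $\theta_g$, the sequence $y_1$ has law $\nu$. By (ii), $\pi_1(y_1)\approx x$ with positive probability. Almost surely, $\pi_2(y_2)$ is a habit and play is eventually optimal. So we can choose an element $x\cdot g\in X$ such that
\begin{equation}\label{eq:shift}
(x\cdot g)_z=x_{gz}\qquad\text{whenever }gz\in Z.
\end{equation}

Let $x,x'\in X$ have $x_e=x'_e$. By (ii), the event $\{\pi_1(y_1)\approx x,\ \pi_2(y_2)\approx x'\}$ has positive probability under $\nu\otimes\nu$. It is contained in $E^{\theta_{\rm key}}$, so by \eqref{eq:null} it has positive probability under $\theta_{\rm key}$. Since play is eventually optimal, the two sequences must eventually agree. Thus
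\begin{equation}\label{eq:key}
x_e=x'_e\ \Longrightarrow\ x=x'.
\end{equation}

\textit{Step 4: the monoid acts on the habits.} Define $x\cdot z$ for every word $z$ by applying its letters from left to right. The set $Z$ is closed under taking suffixes. So \eqref{eq:shift} and induction on the length of $z$ give
\[
(x\cdot z)_e=x_z\qquad\text{for all }x\in X,\ z\in Z.
\]
By the definition of the arm set, $x_{l_s}=x_{l'_s}$. Hence \eqref{eq:key} gives $x\cdot l_s=x\cdot l'_s$ for all $x\in X$. It follows that words that are equal in $\M$ act identically on $X$. But the element in \eqref{eq:start} has $(x\cdot u)_e\neq(x\cdot v)_e$. So $u\ne v$ in $\M$.
\end{proof}

\begin{proposition}\label{prop:suf}
If $u\ne v$ in $\M$, then some policy has $R_T(\theta)\le D$ for all $T$ and all five parameters, where $D$ is an absolute constant.
\end{proposition}

\begin{proof}
The seed supplies independent random colorings $\xi_t:\M\to\{0,1\}$, one for each round. The values of $\xi_t$ are independent fair bits, except that $\xi_t(v)=1-\xi_t(u)$. Any two distinct elements of $\M$ then receive the same color with probability at most $1/2$.

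Each of players 1 and 2 holds a word. A player holding $p$ plays $(\xi_t(pz))_{z\in Z}$ in round $t$. This is a valid arm, since $pl_s=pl'_s$ in $\M$.

Let $s_1,s_2,\dots$ list all words of length at most $0$, then all words of length at most $1$, and so on. The list for length at most $j$ occupies positions within $[2^j,2^{j+2})$. So $s_k$ has length at most $\log_2k$. Also, every word of length at most $1+\log_2k$ equals $s_{k'}$ for some $k<k'<8k$.

Both players start with $s_1$. Epoch $k$ lasts $k$ rounds. At its end, a player whose average reward in the epoch is below $5/8$ replaces its word by $s_{k+1}$.

Fix the parameter, and suppose that the players hold $p$ and $p'$. For $i=1,2$, the probability that the joint arm lies in $\Gamma_i$ is either $1$ or at most $1/2$. For sets defined by equalities, this follows from the property of $\xi_t$ above. For $\Gamma_2$ under $\theta_{\rm start}$, it holds because $\xi_t(p'u)\neq\xi_t(p'v)$ has probability $0$, $1/2$ or $1$. Call player $i$ \textit{satisfied} if the probability is $1$.

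Given the past, the rewards of a player in an epoch are i.i.d. Their mean is $3/4$ if the player is satisfied, and at most $1/2$ otherwise. Say that an epoch \textit{errs} if a satisfied player averages below $5/8$, or an unsatisfied player does not. By Hoeffding's inequality, epoch $k$ errs with probability at most $2\exp(-k/32)$. Let $K$ be the least positive integer such that no epoch $k\ge K$ errs. Then
\[
\E[K^2]\le1+\sum_{k\geq1}2(k+1)^2\exp(-k/32)<\infty.
\]

From epoch $K$ on, a satisfied player keeps its word and an unsatisfied player follows the list. The words $p,p'$ held in epoch $K$ have length at most $\log_2K$. We check that both players are satisfied by epoch $8K$.
\begin{itemize}
\item Under $\theta_g$, player 1 is always satisfied and keeps $p$. Player 2 is satisfied when it reaches $pg$, if not before.
\item Under $\theta_{\rm copy}$, player 2 is always satisfied and keeps $p'$. Player 1 is satisfied when it reaches $p'$, if not before.
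\item Under $\theta_{\rm start}$, player 1 is always satisfied. Player 2 is satisfied when it reaches $e$, if not before.
\item Under $\theta_{\rm key}$, both players are satisfied if $p=p'$ in $\M$. Otherwise neither is, and both move to $s_{K+1}$.
\end{itemize}
Once both are satisfied, they remain so, and their joint arm is optimal. For the first three items this is because $\Gamma_3$ contains all joint arms. Under $\theta_{\rm key}$, it is because words that are equal in $\M$ give the same arm. At most $(8K)^2$ rounds are therefore suboptimal, and $R_T(\theta)\le64\,\E[K^2]$, which is at most an absolute constant $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
Suppose that an algorithm distinguishes (a) from (b). Given the relations and $u,v$, first check whether some arm has $b_u\ne b_v$. If none does, then $u=v$ in $\M$. Indeed, the indicator of the words of $Z$ that equal $u$ in $\M$ is an arm, and it would otherwise separate $u$ from $v$. If some arm does, construct the problem above. It satisfies (a) when $u\ne v$ in $\M$, by Proposition \ref{prop:suf}. It satisfies (b) when $u=v$ in $\M$, by Proposition \ref{prop:nec} and the fact that regret is non-decreasing in $T$. This decides the word problem, which is impossible.
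\end{proof}

Shared randomness is not essential here. In Proposition \ref{prop:suf}, the total regret summed over the five parameters is at most $5D$ for some fixed seed. So the theorem also holds for deterministic policies, with $5D$ in place of $D$.

We finish with the boundary between logarithmic and linear regret. With ties, $B(\varnothing)$ depends on the choice of the maximizers $a^*(\theta)$, and there are finitely many choices.

\begin{proposition}\label{prop:ties}
Suppose that the signals of different players are independent given the joint arm. If $B(\varnothing)$ is empty for some choice of maximizers, then $O(\log T)$ regret is achievable under all parameters at once. Otherwise, every policy has $\sum_\theta R_T(\theta)\ge\Delta T$, where $\Delta$ is the smallest positive gap.
\end{proposition}

\begin{proof}
The first claim is Theorem \ref{thm:upper}. For the second, run the policy under all parameters at once, with the same seed. Generate $y_i(t)$ in every run as a quantile of its marginal law, using one uniform variable for each pair $(i,t)$ that is shared by all runs. Let $a^\theta(t)$ be the joint arm in the run for $\theta$.

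Suppose that player $j$ has the same view under $\theta$ and $\lambda$ when nobody is frozen. By induction on $t$, the players in its closed set have the same histories in the two runs. So $a_j^\theta(t)=a_j^\lambda(t)$. If $a^\theta(t)$ were optimal for every $\theta$, then $\theta\mapsto a^\theta(t)$ would be a choice of maximizers with $B(\varnothing)$ empty. Hence, in every round, some run plays a suboptimal joint arm.
\end{proof}

\section{Examples}\label{sec:ex}

We illustrate the two parts of the confusion set. In both examples, each player observes its own Bernoulli reward, the rewards are independent, and the team earns the average. The best joint arms are unique, and a central controller would have bounded regret under every parameter.

We first consider beliefs that confirm each other. Take a simple graph with at least one edge, and orient its edges arbitrarily. Let $\Theta$ consist of its vertices and edges, and let there be two players with $A_1=A_2=\Theta$. Both players have the same mean reward. Under a vertex $u$, the mean is $1/2$ at the joint arm $(u,u)$. Under an edge $f$ from $u$ to $v$, it is $3/4$ at $(f,f)$ and $1/2$ at $(u,v)$. All other means are $1/4$. Thus $a^*(\theta)=(\theta,\theta)$.

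No configuration with exactly one frozen player is stable, since the other player can lower its mean to $1/4$. With nobody frozen, each view determines the parameter. So $B_2(S)$ is empty. With both players frozen, a stable suboptimal joint arm must be $(u,v)$ under an edge from $u$ to $v$, where player 1 believes $u$ and player 2 believes $v$. Hence $B(S)$ is empty exactly when $S$ contains no two adjacent vertices. For a single edge, a uniformly good policy can have bounded regret at either endpoint, but not at both. In general, finding a largest feasible $S$ is NP-hard, as it amounts to finding a maximum independent set.

We next consider a player who explores for a teammate. Player 1 chooses $a_1\in\{0,1\}$, player 2 chooses $a_2\in\{-1,+1\}$, and player 3 has one arm. Fix $\delta\in[0,1/8]$. The three mean rewards are
\[
\Big(\tfrac34-\tfrac{a_1}2,\ \tfrac12\pm\delta a_1,\ \tfrac12\pm\tfrac{a_2}4\Big)\ \text{ under }\theta^\pm,
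\qquad
\Big(\tfrac34-\tfrac{a_1}2,\ \tfrac34,\ \tfrac12+\tfrac{a_2}4\Big)\ \text{ under }\theta^0.
\]
The best arm of player 1 is always $0$. If $\delta=0$, player 2 has the same view under $\theta^+$ and $\theta^-$, and the optimal regret is linear. If $\delta>0$, then $B(\varnothing)$ is empty. However, for every non-empty $S$, the configurations $(\theta^\pm,\{1\},0)$ are $S$-stable and give player 2 the same view. So every uniformly good policy has $\Omega(\log T)$ regret under each parameter. This includes $\theta^0$, although $B_1(\{\theta^0\})$ is empty. Player 1 must keep trying an arm that it knows to be suboptimal, because it never learns whether its help is needed.

\section{Conclusion and Future Work}

We determined when a team with noisy private signals and a finite parameter set can stop exploring. If the best joint arm is unique, one confusion set identifies every set of parameters on which bounded regret is achievable, and the optimal regret is bounded, logarithmic or linear. If ties are allowed, the existence of a policy with bounded regret is undecidable.

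Some questions remain. We have not optimized the constants in Theorem \ref{thm:upper}, which can grow very quickly with the number of players. Theorem \ref{thm:lower} uses Assumption \ref{as:noise}, and so does not cover noiseless collisions or public signals. Theorem \ref{thm:undec} uses a third player whose reward the other two cannot see. We do not know whether the problem with ties is decidable for two players who each observe their own share of the team reward.

\begin{thebibliography}{99}
\small
\bibitem{lr} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \textit{Advances in Applied Mathematics}, vol.~6, 1985.
\bibitem{ata} R.~Agrawal, D.~Teneketzis, and V.~Anantharam, ``Asymptotically efficient adaptive allocation schemes for controlled i.i.d.\ processes: Finite parameter space,'' \textit{IEEE Transactions on Automatic Control}, vol.~34, 1989.
\bibitem{pk} K.~Panaganti and D.~Kalathil, ``Bounded regret for finitely parameterized multi-armed bandits,'' arXiv:2003.01328, 2020.
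\bibitem{knj} D.~Kalathil, N.~Nayyar, and R.~Jain, ``Decentralized learning for multiplayer multiarmed bandits,'' \textit{IEEE Transactions on Information Theory}, vol.~60, 2014.
\bibitem{survey} E.~Boursier and V.~Perchet, ``A survey on multi-player bandits,'' \textit{Journal of Machine Learning Research}, vol.~25, 2024.
\bibitem{gl} T.~L. Graves and T.~L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \textit{SIAM Journal on Control and Optimization}, vol.~35, 1997.
\bibitem{bpr} S.~Bubeck, V.~Perchet, and P.~Rigollet, ``Bounded regret in stochastic multi-armed bandits,'' in \textit{COLT}, 2013.
\bibitem{lm} T.~Lattimore and R.~Munos, ``Bounded regret for finite-armed structured bandits,'' in \textit{NeurIPS}, 2014.
\bibitem{jz} K.-S. Jun and C.~Zhang, ``Crush optimism with pessimism: Structured bandits beyond asymptotic optimality,'' in \textit{NeurIPS}, 2020.
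\bibitem{got} I.~Bistritz and A.~Leshem, ``Distributed multi-player bandits: A Game of Thrones approach,'' in \textit{NeurIPS}, 2018.
\bibitem{sic} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \textit{NeurIPS}, 2019.
\bibitem{cjj} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' arXiv:2109.03818, 2021.
\bibitem{aon} S.~M. Asghari, Y.~Ouyang, and A.~Nayyar, ``Regret bounds for decentralized learning in cooperative multi-agent dynamical systems,'' in \textit{UAI}, 2020.
\bibitem{ls} A.~Liu and M.~Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' arXiv:2202.09653, 2022.
\bibitem{sy} T.~Sugaya and Y.~Yamamoto, ``Common learning and cooperation in repeated games,'' \textit{Theoretical Economics}, vol.~15, 2020.
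\bibitem{pr} A.~Pnueli and R.~Rosner, ``Distributed reactive systems are hard to synthesize,'' in \textit{FOCS}, 1990.
\bibitem{mhc} O.~Madani, S.~Hanks, and A.~Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \textit{Artificial Intelligence}, vol.~147, 2003.
\bibitem{hy} S.~Hanneke and L.~Yang, ``Bandit learnability can be undecidable,'' in \textit{COLT}, 2023.
\bibitem{fl} D.~Fudenberg and D.~K. Levine, ``Self-confirming equilibrium,'' \textit{Econometrica}, vol.~61, 1993.
\bibitem{fy} D.~P. Foster and H.~P. Young, ``Learning, hypothesis testing, and Nash equilibrium,'' \textit{Games and Economic Behavior}, vol.~45, 2003.
\bibitem{myp} J.~R. Marden, H.~P. Young, and L.~Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \textit{SIAM Journal on Control and Optimization}, vol.~52, 2014.
\bibitem{mos} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \textit{Geometric and Functional Analysis}, vol.~23, 2013.
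\bibitem{mitchell} J.~C. Mitchell, ``The implication problem for functional and inclusion dependencies,'' \textit{Information and Control}, vol.~56, 1983.
\bibitem{cv} A.~K. Chandra and M.~Y. Vardi, ``The implication problem for functional and inclusion dependencies is undecidable,'' \textit{SIAM Journal on Computing}, vol.~14, 1985.
\bibitem{post} E.~L. Post, ``Recursive unsolvability of a problem of Thue,'' \textit{Journal of Symbolic Logic}, vol.~12, 1947.
\bibitem{hall} M.~Hall, ``The word problem for semigroups with two generators,'' \textit{Journal of Symbolic Logic}, vol.~14, 1949.
\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:probe}}

\begin{proof}
There are finitely many triples $(w,w',j)$, and probes can be run one after another. So it suffices to fix a triple with $j\notin H\cup H'$, to assume that
\begin{equation}\label{eq:same}
\text{every probe gives the signals of $j$ the same law in $w$ and in $w'$,}
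\end{equation}
and to deduce that $V_j(w)=V_j(w')$.

A \textit{link} from player $i$ consists of two probes $\rho_i^0,\rho_i^1$ and a real function $h_i$ of the signal sequence of $j$. The two probes have the same length and differ only in the rule of player $i$. For $\beta\in\{0,1\}$, the function $h_i$ has mean $\beta$ when $\rho_i^\beta$ is run in $w$. By \eqref{eq:same}, it also has mean $\beta$ in $w'$. A link thus gives $j$ an unbiased estimate of a bit held by $i$.

We grow a set $U$ that contains $j$, is disjoint from $H\cup H'$, and has a link from each of its members other than $j$. We start with $U=\{j\}$.

For $a\in A$ and $\bar y\in\prod_{i\in U}Y_i$, define a probe $\rho[a,\bar y]$ as follows. The team plays $a$ once, and each $i\in U$ records $\beta_i=\mathbf 1\{y_i=\bar y_i\}$. Then, for each $i\in U\setminus\{j\}$ in turn, the team runs $\rho_i^{\beta_i}$. This is a valid probe, because only player $i$ needs to know $\beta_i$. Let
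\[
h=\beta_j\prod_{i\in U\setminus\{j\}}h_i,
\]
where each $h_i$ is evaluated on its own run. This is a function of the signals of $j$, and the function does not depend on $a$. Given the first round, the runs are independent, so the conditional mean of $h$ is $\prod_{i\in U}\beta_i$. Hence $h$ has mean $P_U^w(\bar y\,|\,a)$ in $w$ and mean $P_U^{w'}(\bar y\,|\,a)$ in $w'$. By \eqref{eq:same},
\begin{equation}\label{eq:kernels}
P_U^w=P_U^{w'}.
\end{equation}

Suppose that $U$ is not closed in $w$. Then there are a player $k\notin U$, joint arms $a,a'$ that differ only in coordinate $k$, and a vector $\bar y$ with $P^w_U(\bar y\,|\,a)\ne P^w_U(\bar y\,|\,a')$. By \eqref{eq:kernels}, the same holds in $w'$. The kernels ignore frozen coordinates, so $k\notin H\cup H'$. The probes $\rho[a,\bar y]$ and $\rho[a',\bar y]$ differ only in the first arm of player $k$, and they give $h$ different means. Together with an affine function of $h$, they form a link from $k$. We add $k$ to $U$ and repeat.

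The process ends with a set $U$ that is closed in $w$ and satisfies \eqref{eq:kernels}. By \eqref{eq:kernels}, a subset of $U$ is closed in $w$ exactly when it is closed in $w'$. In particular, $U$ is closed in both. So $U_j(w)=U_j(w')\subseteq U$, and the two kernels agree on this set. That is, $V_j(w)=V_j(w')$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:rh}}

\begin{proof}
By continuity and scaling, we may assume that $f_J>0$ and $\E_Pf_J=1$. Then $\tilde P_J:=f_JP_J$ is a law. Let $\delta_J$ be its total variation distance from $P_J$.

Draw $y$ from $P$. For each $J$, modify $y_J$ by a maximal coupling of $P_J$ with $\tilde P_J$, which changes it with probability $\delta_J$. The resulting law $\tilde P$ has marginals $\tilde P_J$, and $\|\tilde P-P\|_1\le2\sum_J\delta_J$. Hence
\[
\mathrm{KL}(\tilde P\,\|\,P)\stackrel{(a)}{\le}\sum_y\frac{(\tilde P(y)-P(y))^2}{P(y)}\le\frac4{p_0}\Big(\sum_J\delta_J\Big)^2\stackrel{(b)}{\le}\frac{4m}{p_0}\sum_J\delta_J^2\stackrel{(c)}{\le}\kappa\sum_J\mathrm{KL}(\tilde P_J\,\|\,P_J).
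\]
Here (a) uses $\log x\le x-1$, (b) is the Cauchy--Schwarz inequality, and (c) is Pinsker's inequality. Since $\E_{\tilde P}\log f_J=\mathrm{KL}(\tilde P_J\,\|\,P_J)$, Jensen's inequality gives
\[
\log\E_P\prod_Jf_J^\kappa\ \ge\ \kappa\sum_J\E_{\tilde P}\log f_J-\mathrm{KL}(\tilde P\,\|\,P)\ \ge\ 0.\qedhere
\]
\end{proof}

\end{document}
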